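# Which Video Anomalies Can Be Detected at a Guaranteed False Alarm Rate? A Sharp Boundary for Dependent Scenes and Finite Training

Claude

*Autonomous unpublished manuscript*

## Abstract

False alarm guarantees for video anomaly detection usually assume independent frames and unlimited training data. We remove both assumptions and determine which anomalies remain detectable. The nominal video is an unknown stationary random field with a known mixing rate. The detector is trained on $M$ frames and must keep its false alarm rate below $e^{-h}$. We assign to each space-time region $S$ a capacity $\mathcal E(S)$, given by an explicit recursion, and prove that $\mathcal E(S)=h$ is the asymptotic detection boundary. Above it, a single nearest neighbor detector succeeds without knowing the region or either distribution. Below it, every detector fails. The classical criterion, volume times divergence, is recovered when the training length exceeds the false alarm period. In general, the capacity is instead comparable, up to a logarithmic factor, to a truncated Hausdorff content. For example, under exponential mixing, the optimal delay for an object of width $a$ is a known constant times $h\log_2(h/\max\{a,\log M\})$ whenever $\max\{a,\log M\}=o(h)$, however unusual the object looks.

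**Keywords:** video surveillance; anomaly detection; false alarm rate; mixing random fields; detection boundary; online detection

## 1. Introduction

A surveillance system learns from a limited recording of normal activity and then runs for a much longer time. Its operator wants false alarms to be rare over that longer time. The system must therefore guarantee that certain events are too rare to have appeared in its training data.

Doshi and Yilmaz [1] brought this requirement to video anomaly detection. Their detector accumulates nearest neighbor evidence and selects its threshold from an exponential bound on the false alarm rate. The derivation treats the evidence from different frames as independent and lets the training size tend to infinity. Real video is dependent in both space and time, and training is finite. It is then unclear which anomalies can be detected under a false alarm guarantee, by any method.

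For known laws and independent observations, the answer is classical. An anomaly occupying a set $S$ is detectable at level $e^{-h}$ when $D|S|$ exceeds $h$, where $D$ is the Kullback–Leibler divergence per site. The shape of $S$ plays no role. We find the criterion that replaces this one when the nominal law must be learned and may be dependent. Our contributions are the following:

- We give an online detector whose false alarm bound holds for finite training and for every field with a prescribed mixing rate (Theorem 1).
- We establish the detection boundary, with its sharp constant, for regions of arbitrary shape in any dimension (Theorems 2 and 3). The converse applies to all detectors.
- We relate the boundary to Hausdorff content and derive the optimal delay as a function of object size and training length (Theorems 4 and 5).

Section 2 reviews earlier work, Section 3 describes the detector, Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

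## 2. Related Work

For known laws, the first-order optimal delay $h/D$ is due to Lorden [2], and Lai [3] extended it to dependent observations. Bhattacharyya and Ramdas [4] recently attained this constant for independent observations with unrestricted unknown laws. The closest work on dependent data is by Chen, Gupta, Sun and Shroff [5]. Under exponential mixing, their bounds for a kernel CUSUM test give delay $O(h^2)$ at false alarm period $e^h$, without a matching converse. Calibration by order statistics requires on the order of $e^h$ nominal samples; see, for example, [6].

For anomalies with spatial structure, detection boundaries under independent noise are given in [7, 8]. Permutation and rank scans remove the need to know the noise law [9]. Localization of anomalous patches under spatial dependence is studied in [10]. To our knowledge, no sharp boundary was available for general regions when the dependence is unknown and the training record is finite.

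Several of our tools have earlier sources. Separating blocks by a hierarchy of gaps is the idea behind the Cantor set argument of Merlevède, Peligrad and Rio [11]. Bryc and Dembo [12] showed that exponential mixing does not ensure the usual large deviation behavior. Measuring rarity by the waiting time for a match goes back to Wyner and Ziv [13].

Our converse uses a polymer partition function with signed weights. Its site-removal induction is in the tradition of Dobrushin and Shearer, as presented in [14], and is related to the construction of point processes with prescribed correlations [15]. Here the weights are not pointwise small relative to the nominal density, so the usual positivity criteria do not apply. Theorem 4 uses Frostman's construction [16] and randomly shifted grids, and is close in spirit to the extraction of ultrametric subsets in [17].

## 3. Proposed Method

### 3.1. Motivation

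A detector has two ways to establish that an event is rare. First, it can look for the event in the training video. With $M$ frames, this certifies probabilities down to about $1/M$. Second, it can multiply the probabilities of events that occur far apart. This is valid as long as the product is no smaller than the mixing error.

Our detector applies these two operations recursively. The converse shows that, to first order, no detector can do more.

### 3.2. Video Model

Sites are points of $\mathbb Z^N$, and the last coordinate is time. Ordinary video has $N=3$. Each site $v$ carries a feature $X_v$ in a complete separable metric space, such as the output of a fixed neural network.

Fix a norm $\|\cdot\|$ on $\mathbb R^N$ and constants $B,\theta>0$. Distances and diameters refer to this norm, which encodes the spatial and temporal correlation lengths. Let $\beta(A,A')$ be the total variation distance between the law of $(X_A,X_{A'})$ and the product of its marginals. The **nominal class** $\mathfrak M(B)$ consists of all stationary fields satisfying

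$$
\beta(A,A')\le B\,(|A|+|A'|)\,e^{-\operatorname{dist}(A,A')^\theta} \tag{1}
$$

for all disjoint, finite, nonempty $A,A'$. A cardinality factor is customary for fields, since the condition is very restrictive without one [18].

A frame is a copy of $\{1,\dots,w\}^{N-1}$. The training video has $M$ frames. In the absence of an anomaly, the training and monitored videos are independent samples of the same nominal field. A detector decides whether to raise an alarm at frame $t$ from the training video, the first $t$ monitored frames, and possibly independent randomness. Its false alarm rate is

$$
\mathrm{FAR}=\sup_{P\in\mathfrak M(B)}\ \sup_{t\ge1}\ \Pr\nolimits_P(\text{alarm at frame }t).
$$

We study the requirement $\mathrm{FAR}\le e^{-h}$ as $h\to\infty$. Throughout, $w$ is at most a fixed power of $h$, and

$$
\ell:=\log M\ge(\log h)^{6\max\{1,\theta\}},\qquad \sigma:=(\log h)^2,\qquad \lambda:=\lceil(\log h)^5\rceil. \tag{2}
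$$

Thus $M$ may be far smaller than the false alarm period $e^h$. The letters $c,C$ denote positive constants that do not depend on $h$, $M$ or the region.

A **patch** is a lattice box with between $\lambda$ and $3\lambda$ sites. A **region** is a disjoint union of patches, and need not be connected. Every box with at least $\lambda$ sites is a region, by repeated halving. Patches have diameter $O(\lambda)=o(\ell^{1/\theta})$.

An **anomaly** on a region $S$ replaces the monitored features on $S$ by those of an independent stationary field $Q$. The region may depend on $h$. It lies within frames $\nu+1,\dots,\nu+w$ for some $\nu\ge0$.

### 3.3. Anomaly Detection

Fix a dense sequence of prototypes $z_1,z_2,\dots$ in the feature space. At resolution $k$, label each site by its nearest neighbor among $z_1,\dots,z_k$, breaking ties by index. We use all $k\le\sqrt{\log h}$.

**Training:** Put $u_0=h^2w^N$. Choose an integer $g=O(u_0^{1/\theta})$ such that sets separated by $g$ frames are at distance at least $u_0^{1/\theta}$. From the training video, extract

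$$
M'=\left\lfloor \frac{\min\{M,e^{2h}\}}{w+g}\right\rfloor
$$

reference clips of $w$ frames each, separated by $g$ frames.

**Testing:** At frame $t$, consider the window of frames $t-w+1,\dots,t$. Let $T$ be a region in its observed part. Compare the histogram of labels on $T$ with the histogram on the same region in each reference clip, in order. Let $\rho_k(T)$ be the number of clips preceding the first match at resolution $k$, or $M'$ if there is no match. Set $\rho(T)=\max_k\rho_k(T)$.

A **certificate** is a binary tree whose leaves are disjoint nonempty regions $T_i$ with integer weights $f_i\in[1,2h]$. A single leaf is allowed. Each node carries the union of the regions and the sum of the weights below it. At an internal node of weight $f$, the regions of the two children must be at distance at least $f^{1/\theta}$.

The certificate is **active** if

$$
\rho(T_i)\ge e^{f_i+2\sigma}\quad\text{for every }i.
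$$

If its leaves use $n$ patches in total, its **value** is $\sum_i f_i-\sigma n$. The detector raises an alarm when some active certificate has value at least $h$.

### 3.4. Threshold Selection

**Theorem 1.** *For all sufficiently large $h$, the proposed detector has $\mathrm{FAR}\le e^{-h}$. Moreover, for every nominal field, with probability at least $1-e^{-h}/2$ over the training video, the conditional false alarm probability at every frame is at most $e^{-h}/2$.*

*Proof.* See Appendix A.

A small target rate $\alpha$ is therefore met by taking $h=\log(1/\alpha)$. By a union bound, the mean time to the first false alarm is then at least $1/(2\alpha)$.

## 4. Results

### 4.1. Detection Boundary

For $D\in(0,\infty]$, define the **capacity** of a finite set of sites by $\mathcal E_D(\varnothing)=0$ and

$$
\mathcal E_D(S)=\max\left\{\min\{\ell,D|S|\},\ \max_{S_1,S_2}\min\big\{\mathcal E_D(S_1)+\mathcal E_D(S_2),\ \operatorname{dist}(S_1,S_2)^\theta\big\}\right\}. \tag{3}
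$$

The inner maximum is over disjoint nonempty subsets of $S$, and is omitted if there are none. The two terms correspond to the two operations of Section 3.1.

We say that the anomaly is **found** if the proposed detector raises an alarm at the last frame of $S$ with probability tending to one. It is **undetectable** if every sequence of detectors with $\mathrm{FAR}\le e^{-h}$ raises an alarm during frames $\nu+1,\dots,\nu+w$ with probability tending to zero. These detectors may be designed for the particular $P,Q,S$ and $\nu$.

Statements of undetectability assume $\nu\le M$, since earlier monitored frames can serve as additional training data.

**Theorem 2.** *Let the nominal field $P$ and the anomalous field $Q$ be i.i.d., with distinct one-site laws $P_1,Q_1$. Assume that $Q_1\ll P_1$ and $\int(dQ_1/dP_1)^s\,dQ_1<\infty$ for some $s>0$. Let $D=\mathrm{KL}(Q_1\|P_1)$, and fix $\varepsilon\in(0,1)$. For every sequence of regions $S$:*

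*(a) if $\mathcal E_D(S)\ge(1+\varepsilon)h$, the anomaly is found;*

*(b) if $\mathcal E_D(S)\le(1-\varepsilon)h$, the anomaly is undetectable.*

*Proof.* See Appendices B and C.

We always have $\min\{\ell,D|S|\}\le\mathcal E_D(S)\le D|S|$. Hence the classical boundary $D|S|=h$ is recovered when $M\ge e^{(1+\varepsilon)h}$.

With less training, the possibility of dependence has a cost even if the actual scene is independent. To prove this, we construct a field in $\mathfrak M(B)$ that cannot be distinguished from $P$ in $M$ frames, yet imitates the whole anomaly with probability about $e^{-\mathcal E_D(S)}$.

The next theorem treats scenes that are themselves dependent. A field is *finitely dependent* if sets farther apart than some fixed distance are independent. Local filters applied to independent noise are an example.

**Theorem 3.** *Let $P,Q\in\mathfrak M(B/3)$, and fix $\varepsilon\in(0,1)$.*

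*(a) If $\mathcal E_\infty(S)\le(1-\varepsilon)h$, the anomaly is undetectable.*

*(b) If $P,Q$ are finitely dependent and have distinct one-site laws, there is $D_0\in(0,\infty)$ such that the anomaly is found whenever $\mathcal E_{D_0}(S)\ge(1+\varepsilon)h$.*

*(c) In the setting of (b), suppose that $\theta<N$ and that $S$ is a union of possibly overlapping cubes, each with at least $\ell/D_0$ sites. Then the anomaly is found whenever $\mathcal E_\infty(S)\ge(1+\varepsilon)h$.*

*Proof.* See Appendix D.

For the solid objects in (c), the sharp boundary is thus $\mathcal E_\infty(S)=h$. It does not depend on either distribution.

### 4.2. Impact of Shape

Define a truncated Hausdorff content by

$$
\mathcal H_D(S)=\min_{S=\bigsqcup_i S_i}\ \sum_i\min\Big\{D|S_i|,\ \max\{\ell,\operatorname{diam}(S_i)^\theta\}\Big\}.
$$

For $D=\infty$, this is the $\theta$-dimensional Hausdorff content at resolution $\ell^{1/\theta}$.

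**Theorem 4.** *For every finite nonempty $S$ and every $D\in(0,\infty]$,*

$$
\frac{\mathcal H_D(S)}{C\,\big[\log(2+\operatorname{diam}(S)^\theta/\ell)\big]^\theta}\ \le\ \mathcal E_D(S)\ \le\ \mathcal H_D(S),
$$

*where $C$ depends only on $N$, $\theta$ and the norm.*

*Proof.* See Appendix E.

For instance, take $\theta=1$ and $M\le e^{(1-\varepsilon)h}$. An anomaly of diameter at most $(1-\varepsilon)h$ is then undetectable, even if it occupies on the order of $h^N$ sites and has features never seen in training.

### 4.3. Detection Delay

**Theorem 5.** *Let $\theta=1$, $N\ge2$, $w\ge h^2$ and $c_0=\|(0,\dots,0,1)\|$. Let $P,Q$ be as in Theorem 3(b). Suppose that, from frame $\nu+1$ onward, an anomaly occupies a fixed spatial cube of side $a$. Assume $\nu\le M$ and $\max\{a,\log M\}=o(h)$, and put*

$$
d^*=\frac{h}{c_0}\,\log_2\frac{h}{\max\{a,\log M\}}.
$$

*For every $\varepsilon\in(0,1)$, the proposed detector raises an alarm within $(1+\varepsilon)d^*$ frames of the onset with probability tending to one. For any detectors with $\mathrm{FAR}\le e^{-h}$, the probability of an alarm within $(1-\varepsilon)d^*$ frames of the onset tends to zero.*

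*Proof.* See Appendix F.

For known i.i.d. laws, the volume criterion would give a delay of about $h/(Da^{N-1})$ frames, rounded up. Here the width enters only through a logarithm, and a width of $a$ is worth as much as a training video of $e^a$ frames.

### 4.4. Computational Complexity

The detector is causal and uses a window of polynomial size. A direct search over certificates, however, takes exponential time. The results concern statistical limits, and we do not claim that the sharp boundary can be reached in polynomial time.

## 5. Conclusion

We determined which anomalies can be detected when a false alarm guarantee must hold for dependent video and be learned from a finite record. The boundary is the capacity (3), which combines the evidence available from training with the evidence available from separation in space and time.

The results are first-order asymptotics and require a known mixing bound. The converse concerns the false alarm probability per frame, which is a stronger constraint than a bound on the mean time to the first alarm. Efficient algorithms, and the exact boundary for general thin regions in scenes that are themselves dependent, remain open.

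## Appendix A. Proof of Theorem 1

Fix a nominal field. For a set $T$ in the window, a resolution $k$ and a histogram $\tau$, let $p_\tau$ be the probability of observing $\tau$ on $T$. Let $\rho_\tau$ count the reference clips preceding its first occurrence, with $\rho_\tau=M'$ if it never occurs. For each $T$, the number of pairs $(k,\tau)$ is at most

$$
\sum_{k\le\sqrt{\log h}}(w^N+1)^k\le e^\sigma .
$$

Applying (1) to the clips one at a time gives, for $i\le M'$,

$$
\Pr(\rho_\tau\ge i)\le(1-p_\tau)^i+Bi^2w^Ne^{-u_0}.
$$

For $p_\tau>0$, take $i=\lceil u_0/p_\tau\rceil$; the event is empty if $i>M'$. A union bound shows that $\rho_\tau p_\tau<u_0$ for all $T,k,\tau$, except with probability at most

$$
2^{w^N}e^\sigma\,(1+Be^{4h}w^N)\,e^{-u_0}\le e^{-h}/2.
$$

Condition on a training video with this property. Summing over histograms gives

$$
\Pr\big(\rho(T)\ge e^{f+2\sigma}\big)\le e^\sigma u_0\,e^{-f-2\sigma}\le e^{-f}.
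$$

Put $K=1+Bw^N$. We claim that a fixed certificate with $m$ leaves and total weight $f$ is active with probability at most $K^{2m-1}e^{-f}$. We have just proved this for $m=1$. For $m>1$, induction and (1) at the root give the bound

$$
K^{2m-2}e^{-f}+Bw^Ne^{-f}\le K^{2m-1}e^{-f}.
$$

A certificate with $n$ patches is specified by a list of boxes, a division of the list into leaves, a tree and the weights. There are at most $w^{2Nn}2^n4^n(2h)^n$ possibilities. If its value is at least $h$, then $f\ge h+\sigma n$. The conditional alarm probability is therefore at most

$$
e^{-h}\sum_{n\ge1}(h^Ce^{-\sigma})^n\le e^{-h}/2.
$$

Adding the probability of an exceptional training video completes the proof. ∎

## Appendix B. Proof of Theorem 2(a)

Write $\mathcal E=\mathcal E_D$, and use the convention $\infty\cdot0=0$.

**Lemma 1.**

*(a) $\mathcal E$ is monotone and subadditive. For nonempty $V$,*

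$$
\min\{\ell,D|V|\}\le\mathcal E(V)\le\min\big\{D|V|,\max\{\ell,\operatorname{diam}(V)^\theta\}\big\}.
$$

*(b) If $V_1,\dots,V_s$ are pairwise at distance at least $r>0$, then $\mathcal E(\bigcup_iV_i)\ge\min\{\sum_i\mathcal E(V_i),r^\theta\}$.*

*(c) If $\operatorname{dist}(V_1,V_2)^\theta>\mathcal E(V_1\cup V_2)$, then $\mathcal E(V_1)+\mathcal E(V_2)\le\mathcal E(V_1\cup V_2)$.*

*(d) For $f>0$, we have $\mathcal E(V)\ge f$ if and only if there is a binary tree of total weight $f$ with the following properties. Its leaves are disjoint sets $A_i\subset V$ with weights $0<f_i\le\min\{\ell,D|A_i|\}$. Every internal node has a weight $f'>\ell$, and its two children are at distance at least $(f')^{1/\theta}$.*

*Proof.* Monotonicity, the bounds in (a), and (b) follow from (3) by induction. Part (c) is immediate from (3).

For subadditivity, induct on $|V\cup V'|$. The first term of (3) is subadditive. For a pair $S_1,S_2$ in the second term, induction gives $\mathcal E(S_i)\le\mathcal E(S_i\cap V)+\mathcal E(S_i\cap V')$. Now use $\min\{x+y,R\}\le\min\{x,R\}+\min\{y,R\}$ and (b).

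In (d), a tree gives the lower bound by induction. Conversely, suppose $\mathcal E(V)\ge f$. If $f\le\ell$, use the single leaf $V$. Otherwise the maximum in (3) is attained by a pair $S_1,S_2$. Write $f=f_1+f_2$ with $0<f_i\le\mathcal E(S_i)$, and recurse. ∎

We may assume $\varepsilon\le1/2$. Fix $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$. Take a tree as in Lemma 1(d), of total weight $(1+\varepsilon)h$.

**Constructing a certificate.** Put $\Delta=\lceil(\log h)^4\rceil$. Order the leaves from left to right and set

$$
G_i=(1-\eta)(f_1+\dots+f_i),\qquad \tilde f_i=\Delta\big(\lfloor G_i/\Delta\rfloor-\lfloor G_{i-1}/\Delta\rfloor\big).
$$

The leaves below any node are consecutive. Hence a node of old weight $f$ has new weight within $\Delta$ of $(1-\eta)f$. Delete the leaves with $\tilde f_i=0$ and contract the tree accordingly. At most $2h/\Delta$ leaves remain.

For each remaining leaf, let $T_i$ be a minimal union of patches of $S$ meeting $A_i$ such that $|T_i|\ge f_i/D$. It uses at most $f_i/(D\lambda)+1$ patches. Since $\Delta=o(\lambda)$ and $\Delta=o(\ell)$,

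$$
\tilde f_i\le(1-\eta/2)\min\{\ell,D|T_i|\}. \tag{4}
$$

All original separations exceed $\ell^{1/\theta}$, while patches have diameter $o(\ell^{1/\theta})$. The $T_i$ are therefore disjoint, and each separation retains at least a fraction $1-o(1)$ of its original size. Each internal weight is at most $1-\eta/2$ times its original value. We thus have a certificate, whose value is at least

$$
(1-\eta)(1+\varepsilon)h-\Delta-O(\sigma h/\Delta)\ge h.
$$

**Showing that it is active.** As $k\to\infty$, the images of $P_1,Q_1$ under the nearest prototype map converge weakly to $P_1,Q_1$. Relative entropy is jointly lower semicontinuous under weak convergence [19]. We may therefore fix $k$ so that the label laws $P^{(k)},Q^{(k)}$ have divergence greater than $(1-\eta/4)D$. Fix also a neighborhood $\mathcal U$ of $Q^{(k)}$ on which $\mathrm{KL}(\cdot\|P^{(k)})>(1-\eta/4)D$.

Let $\tau_T$ be the normalized histogram on $T$. Hoeffding's inequality and the type bound $P(\tau_T=\tau)\le e^{-|T|\mathrm{KL}(\tau\|P^{(k)})}$ give

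$$
Q(\tau_T\notin\mathcal U)\le Ce^{-c|T|},\qquad P(\tau_T\in\mathcal U)\le(|T|+1)^ke^{-(1-\eta/4)D|T|}. \tag{5}
$$

By (4) and $\tilde f_i\le3h/2$, there are at least $\lceil e^{\tilde f_i+2\sigma}\rceil$ reference clips. Leaf $i$ passes its test if the monitored histogram lies in $\mathcal U$ and none of the first $\lceil e^{\tilde f_i+2\sigma}\rceil$ reference histograms does. By (4), (5) and $|T_i|\ge\lambda$, it fails with probability at most $e^{-c\lambda}$. A union bound over the leaves completes the proof. ∎

## Appendix C. Proof of Theorem 2(b)

Let $\Omega$ be the set of sites in the first $\nu+w$ monitored frames. Let $P^S$ be the law on $\Omega$ when the anomaly is present.

**Proposition 1.** *Let $P,Q,D$ be as in Theorem 2, or let $P,Q$ be arbitrary i.i.d. fields and set $D=\infty$. Suppose $\mathcal E(S)\le h$ and $\nu\le M$. For fixed $\eta>0$ and large $h$, there is a stationary field $P^*$ such that:*

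*(i) $P^*$ satisfies (1) with $2e^{-\sigma/2}$ in place of $B$;*

*(ii) the training videos under $P^*$ and $P$ are $o(1)$ apart in total variation;*

*(iii) on $\Omega$, we have $P^*\ge\frac12e^{-(1+2\eta)\mathcal E(S)}R$ for a probability law $R$ within $o(1)$ of $P^S$ in total variation.*

To deduce Theorem 2(b), take $\eta=\varepsilon/2$. Let $\pi_h$ be the probability that a given detector raises an alarm during frames $\nu+1,\dots,\nu+w$ when the anomaly is present. By (i), its false alarm constraint applies to $P^*$. Parts (ii) and (iii) give

$$
we^{-h}\ge\tfrac12e^{-(1-\varepsilon^2)h}\big(\pi_h-o(1)\big).
$$

Hence $\pi_h\to0$. It remains to prove the proposition.

### C.1. Clusters

Fix $\kappa\in(0,1)$ with $(1+2\kappa)^\theta\le1+\eta$, and put $r_j=2^j\ell^{1/\theta}$ for $j\ge0$. Choose one site in each patch of $S$. A **$j$-cell** is the union, when nonempty, of the patches whose chosen sites lie in one half-open cube of the grid of mesh $\zeta r_j$. We fix $\zeta>0$ small enough that, for large $h$, every $j$-cell has diameter at most $\kappa r_j$. The partitions into cells are nested.

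A union $V$ of patches of $S$ is **light** if $\mathcal E(V)<\ell$. Otherwise, its **level** is the integer $j$ with

$$
r_j^\theta\le\mathcal E(V)<r_{j+1}^\theta .
$$

All levels are $O(\log h)$. Call $V$ **regular** if it is light or is a union of cells of its own level. In the latter case, let $n(V)$ be the number of those cells. By nesting, any union of $j$-cells with capacity below $r_{j+1}^\theta$ is regular. So is $S$.

A **cluster** is a regular set $U$ that is not light and cannot be partitioned into two nonempty sets at distance greater than $\mathcal E(U)^{1/\theta}$.

Every regular $V$ can be partitioned into clusters $U_1,\dots,U_s$ and a union of patches $L$ so that

$$
\sum_i\mathcal E(U_i)+D|L|\le\mathcal E(V). \tag{6}
$$

Indeed, if $V$ is light, take $L=V$ and use Lemma 1(a). If $V$ is a cluster, keep it. Otherwise, split it into two parts at distance greater than $\mathcal E(V)^{1/\theta}$. This split cannot divide a cell of the level of $V$, so both parts are regular. Apply Lemma 1(c) and induction. We fix one such partition for each $V$. When $D=\infty$, the set $L$ is empty.

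We also need a bound on the number of cells in a cluster $U$ of level $j$. Color the grid cubes periodically with a sufficiently large constant period. Some color gives at least $c\,n(U)$ cells of $U$ that are pairwise at distance at least $r_{j+1}$. Each has capacity at least $\min\{\ell,D\lambda\}\ge c\lambda$. Since $\mathcal E(U)<r_{j+1}^\theta$, Lemma 1(b) yields $n(U)\le C\mathcal E(U)/\lambda$. By (2), for large $h$,

$$
2\sigma\,n(U)\le\mathcal E(U)/\sigma. \tag{7}
$$

### C.2. Weights

Let $p,q$ be the one-site densities with respect to $P_1+Q_1$. Write $p_V,q_V$ for their products over $V$.

If $D<\infty$, let $\bar q_T$, for a patch $T$, be $q_T$ conditioned on the event

$$
q_T\le e^{(1+\eta/2)D|T|}p_T.
$$

By the moment assumption and Chernoff's bound, this event fails under $Q$ with probability at most $e^{-c\lambda}$. For large $h$, we thus have the pointwise inequality

$$
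\bar q_T\le e^{(1+\eta)D|T|-\sigma}p_T. \tag{8}
$$

If $D=\infty$, put $\bar q_T=q_T$; inequality (8) will not be needed. Extend $\bar q$ multiplicatively to unions of patches. In both cases, $\bar q_S$ and $q_S$ are $o(1)$ apart in total variation.

For a cluster $U$ of level $j$, define

$$
\psi(U)=\Big(1+\eta+\frac j\sigma\Big)\mathcal E(U)+\sigma\big(2n(U)-1\big),
$$

$$
a_U=e^{-\psi(U)}\prod_{j\text{-cells }J\subset U}(\bar q_J-p_J),\qquad b_U=e^{-\psi(U)}\bar q_U .
$$

Integrating $a_U$ over any one of its cells gives zero. Expanding the product gives

$$
a_U=b_U+\sum_{U'}\pm\,e^{-\psi(U)}\bar q_{U'}\,p_{U\setminus U'}, \tag{9}
$$

where $U'$ ranges over the unions of $j$-cells strictly contained in $U$, including the empty set. The next lemma bounds each term of this sum using smaller clusters.

**Lemma 2.** *Suppose $U'$ omits $u\ge1$ cells of $U$. Let its partition (6) consist of clusters $U_1,\dots,U_s$ and a set $L$ made of $t$ patches. Then, pointwise,*

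$$
e^{-\psi(U)}\bar q_{U'}\,p_{U\setminus U'}\le e^{-\sigma(u+s+t)}\,p_{U\setminus\bigcup_iU_i}\prod_{i=1}^s b_{U_i}. \tag{10}
$$

*Proof.* Put $\chi=1+\eta+j/\sigma$. If $U_i$ has level $j$, then

$$
\psi(U_i)+\sigma=\chi\,\mathcal E(U_i)+2\sigma n(U_i).
$$

Such clusters use at most $n(U)-u$ cells altogether. If $U_i$ has a lower level, (7) gives $\psi(U_i)+\sigma\le\chi\,\mathcal E(U_i)$. Using (6) and $\mathcal E(U')\le\mathcal E(U)$, we obtain

$$
\sum_i\psi(U_i)+\sigma s+(1+\eta)D|L|\le\chi\,\mathcal E(U)+2\sigma\big(n(U)-u\big)\le\psi(U)-\sigma u.
$$

Now apply (8) to the $t$ patches of $L$. ∎

### C.3. A Signed Sum That Is a Probability Density

A **polymer** is a pair $\gamma=(U,z)$, where $U$ is a cluster and $z\in\mathbb Z^N$. It occupies $U+z$ and inherits its cells, its capacity and the functions $a_\gamma,b_\gamma$ by translation. Different pairs are different polymers even if they occupy the same set.

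A family $\mathcal G$ of polymers is **hereditary** if, whenever it contains $(U,z)$, it also contains $(U_1,z)$ for every cluster $U_1\subsetneq U$. For finite $\Lambda\subset\mathbb Z^N$, define

$$
Z_{\mathcal G}(\Lambda)=\sum_\Gamma\ p_{\Lambda\setminus\bigcup\Gamma}\prod_{\gamma\in\Gamma}a_\gamma . \tag{11}
$$

The sum is over collections of disjoint polymers of $\mathcal G$ contained in $\Lambda$, including the empty collection. This is a function of the features on $\Lambda$.

**Lemma 3.** *Let $\mathcal G$ be hereditary, write $Z=Z_{\mathcal G}$, and put $\delta=1/(2w^N)$. For $v\in\Lambda$, let*

$$
Y(\Lambda,v)=p_vZ(\Lambda\setminus\{v\})+\sum_{\gamma\in\mathcal G:\ v\in\gamma\subset\Lambda}b_\gamma Z(\Lambda\setminus\gamma).
$$

*For large $h$, uniformly in $\mathcal G$, $\Lambda$ and $v$,*

$$
Z(\Lambda)\ge(1-\delta)\,Y(\Lambda,v)\ge0. \tag{12}
$$

*In particular, $Z(\Lambda)$ is a probability density.*

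*Proof.* We induct on $|\Lambda|$, starting from $Z(\varnothing)=1$. The induction hypothesis gives $Y(\Lambda,v)\ge0$.

Classifying the terms of (11) by what covers $v$ gives the formula for $Y$, with $a_\gamma$ in place of $b_\gamma$. By (9) and (10),

$$
|Z(\Lambda)-Y(\Lambda,v)|\le\sum_{(U,z)}\sum_{U'}e^{-\sigma(u+s+t)}\,p_W\prod_{i=1}^sb_{(U_i,z)}\;Z\big(\Lambda\setminus(U+z)\big). \tag{13}
$$

Here $(U,z)\in\mathcal G$ satisfies $v\in U+z\subset\Lambda$, and $W=(U\setminus\bigcup_iU_i)+z$. Each $(U_i,z)$ belongs to $\mathcal G$ by heredity.

We group the terms of (13) by the following data:

- the shift $z$ and the level of $U$;
- the $u$ omitted cells and the $t$ patches of $L$;
- one marked site in each $U_i+z$, chosen by a fixed rule that selects $v$ whenever $v\in U_i+z$.

There are at most $w^N$ possible shifts, $O(\log h)$ levels, and $w^N$ choices for each cell, patch or marked site. So there are at most $h^{Cn}$ groups with $u+s+t=n\ge1$. The data of a group determine $W$. Within a group, the polymers $(U_i,z)$ determine the term.

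Call a single site $y$ a *tile* of weight $\omega=p_y$, and a polymer $\gamma\in\mathcal G$ a tile of weight $\omega=b_\gamma$. Fix a group. List its marked sites and the sites of $W$ as $y_1,\dots,y_m$, with $y_1=v$. Then $m\le|S|\le w^N$. Apart from the factor $e^{-\sigma n}$, the contribution of this group is at most

$$
\sum_{\tau_1\ni y_1,\ \dots,\ \tau_m\ni y_m}\ \prod_{i=1}^m\omega(\tau_i)\ Z\Big(\Lambda\setminus\bigcup_i\tau_i\Big), \tag{14}
$$

where the sum is over disjoint tiles in $\Lambda$. All its terms are nonnegative by induction.

If $m\ge2$, fix $\tau_1,\dots,\tau_{m-1}$ and let $\Lambda'\subsetneq\Lambda$ be the set they leave uncovered. The sum over $\tau_m$ is either zero or $Y(\Lambda',y_m)$. By induction, it is at most $Z(\Lambda')/(1-\delta)$. Repeat this for $\tau_{m-1},\dots,\tau_2$. The remaining sum over $\tau_1$ is $Y(\Lambda,v)$. Thus (14) is at most $(1-\delta)^{-m}Y(\Lambda,v)\le2Y(\Lambda,v)$.

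It follows that

$$
|Z(\Lambda)-Y(\Lambda,v)|\le2\sum_{n\ge1}(h^Ce^{-\sigma})^n\,Y(\Lambda,v)\le\delta\,Y(\Lambda,v),
$$

which proves (12). Finally, $Z(\Lambda)$ integrates to one because every nonempty collection in (11) integrates to zero. ∎

### C.4. The Nominal Field

From now on, $Z$ without a subscript uses all polymers. When we take the marginal of (11) on a set $A$, a term vanishes unless every cell of every polymer in it meets $A$. Hence this marginal does not depend on $\Lambda$ once $\Lambda$ contains all translates of $S$ that meet $A$. These marginals are consistent and compatible with translations. Kolmogorov's extension theorem gives a stationary field $P^*$.

We use two estimates to study it. First, $\|a_U\|_1\le2^{n(U)}e^{-\psi(U)}$, and each level has at most $w^{Nn}$ clusters with $n$ cells. Therefore, for every site $v$,

$$
\sum_{\gamma\ni v}e^{(1+\eta)\mathcal E(\gamma)}\|a_\gamma\|_1\le Cw^N\log h\sum_{n\ge1}(2w^Ne^{-\sigma})^n\le e^{-\sigma/2}. \tag{15}
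$$

Second, for hereditary $\mathcal G$ and $A\subset\Lambda$, the marginals on $A$ satisfy

$$
\big\|Z(\Lambda)|_A-Z_{\mathcal G}(\Lambda)|_A\big\|_1\le\sum_{\substack{\gamma\notin\mathcal G\\ \text{every cell of }\gamma\text{ meets }A}}\|a_\gamma\|_1. \tag{16}
$$

To prove this, remove the polymers in $\Lambda$ that are outside $\mathcal G$ one at a time, in decreasing order of size. Every intermediate family is hereditary. Removing $\gamma$ changes the density by $a_\gamma$ times a function on $\Lambda\setminus\gamma$, and that function is a probability density by Lemma 3. The marginal of this change has norm at most $\|a_\gamma\|_1$. It vanishes if a cell of $\gamma$ misses $A$. Summing over the removals gives (16).

**Proof of (i).** Let $r=\operatorname{dist}(A,A')$ and $A^+=\{v:\operatorname{dist}(v,A)<r/2\}$. Let $\mathcal G$ consist of the polymers contained in $A^+$ or in its complement. This family is hereditary, and $X_A,X_{A'}$ are independent under $Z_{\mathcal G}(\Lambda)$.

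Consider a polymer $\gamma\notin\mathcal G$ of level $j$, every cell of which meets $A\cup A'$. We claim that

$$
r\le(1+2\kappa)\,\mathcal E(\gamma)^{1/\theta}.
$$

This is clear if $r\le2\kappa r_j$. Otherwise, the cells meeting $A$ lie inside $A^+$, and those meeting $A'$ lie outside it. Both kinds occur, since $\gamma\notin\mathcal G$. The two groups of cells are at distance at least $r-2\kappa r_j$. By the definition of a cluster, this distance is at most $\mathcal E(\gamma)^{1/\theta}$, which proves the claim.

Thus $r^\theta\le(1+\eta)\mathcal E(\gamma)$. By (15) and (16), the law of $(X_A,X_{A'})$ under $P^*$ is within

$$
\tfrac12(|A|+|A'|)\,e^{-\sigma/2}e^{-r^\theta}
$$

of a product law in total variation. Its distance from the product of its own marginals is at most three times as large. This proves (i).

**Proof of (ii).** Take $\mathcal G=\varnothing$ in (16). Every cluster has capacity at least $\ell$, so

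$$
\big\|Z(\Lambda)|_A-p_A\big\|_1\le|A|\,e^{-\sigma/2}/M. \tag{17}
$$

This tends to zero whenever $|A|\le h^CM$, and in particular for the training sites.

**Proof of (iii).** Partition $S$ as in (6). Apply (12) repeatedly, removing the clusters $U_i$ and then the sites of $L$. There are at most $w^N$ steps, so

$$
Z(\Lambda)\ge\tfrac12\,p_L\prod_ib_{U_i}\ Z(\Lambda\setminus S).
$$

By (7) and the bound $O(\log h)$ on the levels, $\psi(U_i)\le(1+2\eta)\mathcal E(U_i)$. Together with (6) and (8), this gives

$$
Z(\Lambda)\ge\tfrac12e^{-(1+2\eta)\mathcal E(S)}\,\bar q_S\,Z(\Lambda\setminus S).
$$

Choose $\Lambda$ large, and let $R$ be the marginal of $\bar q_SZ(\Lambda\setminus S)$ on $\Omega$. Apply (17) to $\Omega\setminus S\subset\Lambda\setminus S$, using $\nu\le M$. Since $\bar q_S$ is within $o(1)$ of $q_S$, the law $R$ is within $o(1)$ of $P^S$. ∎

## Appendix D. Proof of Theorem 3

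**(a)** Apply Proposition 1 with $D=\infty$ to the constant fields $0$ and $1$. Let $\xi$ be the resulting binary field. Take $X\sim P$ and $X'\sim Q$, with the three fields independent. Define a new field that equals $X'_v$ where $\xi_v=1$ and $X_v$ elsewhere.

Total variation is subadditive over products and contracts under measurable maps. So the mixing coefficients of the new field are at most the sum of those of $\xi$, $X$ and $X'$. It therefore belongs to $\mathfrak M(B)$ for large $h$.

Properties (ii) and (iii) of Proposition 1 are preserved by this construction, which sends $\xi=0$ to $P$ and $\xi=\mathbf 1_S$ to $P^S$. The argument following Proposition 1 now applies unchanged.

**(b)** Choose $k$ so that some label has different probabilities under $P$ and $Q$. Let $\mathcal U$ consist of the histograms whose frequency of this label is closer to its probability under $Q$ than to its probability under $P$.

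By finite dependence, any set $T$ splits into at most $C$ classes, each consisting of independent variables. For such a family of $[0,1]$-valued variables, a one-sided deviation of the average by $x$ has probability at most $e^{-2x^2|T|/C}$ [20]. Both probabilities in (5) are thus at most $e^{-D_0|T|}$ for some $D_0>0$. Appendix B uses the laws only through (5), so its argument applies with $D=D_0$.

**(c)** Take a tree for $\mathcal E_\infty(S)$ as in Lemma 1(d). Replace each leaf by a cube in $S$ that contains one of its sites and has side $\lceil(\ell/D_0)^{1/N}\rceil$. Each new leaf can carry weight $\ell$ when $D=D_0$.

Since $\theta<N$, these cubes have diameter $o(\ell^{1/\theta})$. Each separation therefore retains at least a fraction $1-o(1)$ of its size. Multiplying all weights by a suitable factor $1-o(1)$ and applying (3) up the tree gives $\mathcal E_{D_0}(S)\ge(1-o(1))\mathcal E_\infty(S)$. Now use (b). ∎

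## Appendix E. Proof of Theorem 4

The upper bound follows from Lemma 1(a).

For the lower bound, choose a measure $\mu$ on $S$ of maximum mass subject to

$$
\mu(\{v\})\le D,\qquad \mu(S\cap J)\le\max\{\ell,\operatorname{diam}(S\cap J)^\theta\}
$$

for all sites $v$ and all dyadic lattice cubes $J$ meeting $S$. Every site belongs to a set whose constraint is tight, since otherwise its mass could be increased. Any two constrained sets are nested or disjoint, so the maximal tight sets partition $S$. Hence $\mu(S)\ge\mathcal H_D(S)$. Also, every cube of side $r\ge\ell^{1/\theta}$ has mass at most $Cr^\theta$.

Let $r_j=2^j\ell^{1/\theta}$, and let $n$ be the least positive integer with $r_{n-1}\ge\operatorname{diam}(S)$. Shift the nested grids of meshes $r_0,\dots,r_{n-1}$ by a common uniform vector in $[0,r_{n-1})^N$. Delete a site if, for some $j<n$, one of its coordinates is within $r_j/(4Nn)$ of a hyperplane of the $j$th grid.

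Each site is deleted with probability at most $1/2$. So some shift leaves a set $S'$ with $\mu(S')\ge\mu(S)/2$. Sites of $S'$ in different cubes of the $j$th grid are at distance at least $cr_j/n$.

For a sufficiently large constant $C_1$, every cube $J$ of these grids satisfies

$$
\mathcal E_D(S'\cap J)\ge\frac{\mu(S'\cap J)}{C_1n^\theta}.
$$

For mesh $r_0$, this follows from $\mu(S'\cap J)\le\min\{C\ell,D|S'\cap J|\}$. For mesh $r_{j+1}$, apply Lemma 1(b) to the children of $J$. The right-hand side is at most $Cr_{j+1}^\theta/(C_1n^\theta)\le(cr_j/n)^\theta$, so their separation suffices.

One further application, to the cubes of mesh $r_{n-1}$, gives $\mathcal E_D(S)\ge\mathcal H_D(S)/(2C_1n^\theta)$. Finally, $n\le C\log(2+\operatorname{diam}(S)^\theta/\ell)$. ∎

## Appendix F. Proof of Theorem 5

Let $S_d$ be the box occupied by the anomaly during its first $d$ frames, and put $m=\max\{a,\ell\}$. For two of its sites with time difference $t$, the distance is within $Ca$ of $c_0|t|$. Fix any $D\in(0,\infty]$ and write $\mathcal E=\mathcal E_D$.

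**Lower bound on the capacity.** A two-dimensional lattice square of side $r\ge\ell$ has capacity at least $cr$. For $r<4\ell$, this follows from the first term of (3). For larger $r$, take its four corner squares of side $\lceil r/4\rceil$. Their mutual distances are at least a constant times $r$, so Lemma 1(b) and induction prove the claim for a sufficiently small $c$.

Consequently, some box $S_{d_0}$ with $d_0=O(m)$ has capacity at least $cm$. If $a\ge\ell$, use a square spanned by one spatial direction and time. If $a<\ell$, use the first term of (3).

Given $f\in[h,2h]$, write $f=2^If_0$ with $cm/2<f_0\le cm$. Two boxes of duration $d_i$ and capacity at least $2^if_0$, suitably separated in time, give capacity at least $2^{i+1}f_0$ within a duration

$$
d_{i+1}=2d_i+\big\lceil(2^{i+1}f_0+Ca)/c_0\big\rceil.
$$

Solving this recursion shows that

$$
\mathcal E(S_d)\ge f\quad\text{whenever}\quad d\ge\frac f{c_0}\log_2\frac fm+Cf. \tag{18}
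$$

**Upper bound on the capacity.** Fix $\eta\in(0,1)$ and put $m'=\max\{\ell,Ca/\eta\}$. For $V\subset S_d$, let $t(V)\subset\mathbb R$ be its set of time coordinates multiplied by $c_0$. We claim that, for $0<f\le\mathcal E(V)$ and $x\ge(1-\eta)f$,

$$
\operatorname{Leb}\big(t(V)+[0,x]\big)\ge x+(1-\eta)f\log_2(f/m'). \tag{19}
$$

Increasing $x$ increases the left side by at least the same amount, so it suffices to treat $x=(1-\eta)f$. The claim is trivial for $f\le m'$.

For $f>m'$, we induct on $|V|$. Equation (3) gives subsets $V_1,V_2$ at distance at least $f$, and a decomposition $f=f_1+f_2$ with $0<f_i\le\mathcal E(V_i)$. The sets $t(V_1),t(V_2)$ are at distance at least $f-Ca\ge x$. Their enlargements by $[0,x]$ therefore overlap in a null set. By induction, the left side of (19) is at least

$$
2x+(1-\eta)\sum_{i=1}^2f_i\log_2(f_i/m').
$$

By convexity, the sum is at least $f\log_2(f/m')-f$. This proves (19). Taking $V=S_d$ gives

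$$
\mathcal E(S_d)\ge f\quad\Longrightarrow\quad c_0d\ge(1-\eta)f\log_2(f/m'). \tag{20}
$$

Since $h/m\to\infty$ and $\eta$ is arbitrary, (18) and (20) give an $\varepsilon'>0$ such that, for large $h$,

$$
\mathcal E_{D_0}\big(S_{\lfloor(1+\varepsilon)d^*\rfloor}\big)\ge(1+\varepsilon')h,\qquad \mathcal E_\infty\big(S_{\lfloor(1-\varepsilon)d^*\rfloor}\big)\le(1-\varepsilon')h.
$$

Both boxes are regions and fit in the window. Decisions during the first $d$ anomalous frames do not depend on later frames, so Theorem 3(a) and (b) complete the proof. ∎
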